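\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\title{Exact failure counts and an optimal upper confidence bound policy for bandit problems with time-varying and history-dependent targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kikkawa and Ohno describe the target of a bandit problem by an oracle quantity, which may change with time and with past observations. They measure a policy by its failures, the rounds in which it pulls a non-optimal arm. Their main theorem states that upper confidence bound (UCB) policies make $\varTheta(\ln t)$ failures under suitable conditions. We replace this order statement by an exact formula. From the realized sequence of oracle quantities we compute a deficit $\Phi_k(t)$ for each arm. We prove that every consistent policy makes at least $\Phi_k(t)-o(\ln t)$ failures with arm $k$, almost surely and in expectation. A new UCB policy attains this bound whenever near-ties are rare, and the sequence of targets need not be stationary, convergent, or independent of the rewards. The policy gives every candidate parameter its own confidence level. We show that policies with the usual common level $1-O(1/t)$ can lose an unbounded factor. For the Gaussian max bandit problem, with expected improvement or probability of improvement as the target, we obtain the optimal constant when the largest variance is unique. When the largest variance is shared by arms with different means, we prove that $O(\ln t)$ failures are impossible and that no order-optimal policy exists.
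\end{abstract}

\section{Introduction}

In the classical bandit problem, the best arm is the one with the largest mean, and the cost of learning it is known exactly \citep{lai1985,burnetas1996}. In many other bandit problems the meaning of ``best'' changes during the game. In the max bandit problem it depends on the largest reward seen so far \citep{kikkawa2024a}. In the sleeping bandit problem it depends on which arms are available \citep{kleinberg2010}. \citet{kikkawa2024b} proposed to treat different targets together through an oracle quantity $z_{k,t}$, whose largest value marks the optimal arm of round $t$. Their main theorem states that a UCB policy makes $\varTheta(\ln t)$ failures almost surely. Its chief hypothesis is that confidence intervals of level $1-O(1/t)$ shrink fast enough relative to the gaps.

That theorem gives no optimal constant. Moreover, once the target moves, $\ln t$ is not always the right order, for two reasons. An arm that is optimal in some rounds can be sampled there at no cost. Also, a hypothesis about an arm needs to be tested only as strictly as the number of rounds in which it matters. We show that these two effects determine the number of failures up to $o(\ln t)$. For a parametric model and subpolynomial consistency, the failures of arm $k$ are essentially
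\begin{equation}\label{eq:informal}
\max_{s\le t}\left[\sup_{\vartheta}\frac{\ln(1+G_k(\vartheta,s))}{\KL(\theta_k,\vartheta)}-B_k(s)\right]^+ .
\end{equation}
Here $B_k(s)$ counts the rounds in which arm $k$ was optimal, and $G_k(\vartheta,s)$ counts the other rounds in which it would have been the unique best arm had its parameter been $\vartheta$. The policy that attains (\ref{eq:informal}) keeps an observable substitute for $G_k(\vartheta,\cdot)$, which we call the local clock of $\vartheta$. It uses this clock in place of $t$ in the confidence level, so we name it local-clock UCB (LCUCB).

The next two sections review earlier results and list our contributions. The Preliminaries section defines the problem and the quantities in (\ref{eq:informal}). The Key Claims section states the theorem, the algorithm, and the upper and lower bounds, which are established in the Proofs section. The Discussion section verifies our conditions for standard reward models and applies the theorem to classical, sleeping, and max bandit problems. The Summary section records what remains open.

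\section{Related Work}

For the total reward, the logarithmic lower bound is due to \citet{lai1985} and \citet{burnetas1996}. Its order is attained by the policy of \citet{auer2002} and its constant by KL-UCB \citep{cappe2013}. \citet{salomon2011} treated weaker notions of consistency, and \citet{fan2022} proved almost sure limits for UCB and Thompson sampling. Recently, \citet{ramdas2026} characterized the reward models in which the constant is attainable, in terms of asymptotic e-processes. Confidence levels that depend on the pull counts were used by \citet{lai1987} and \citet{lattimore2018}.

For a fixed functional of the reward distribution, \citet{cassel2018} gave a general UCB analysis, and \citet{chang2026} obtained the optimal constant with Thompson sampling. In a Bayesian setting with a designated best arm, \citet{sellke2026} showed that Thompson sampling makes at most twice as many mistakes in expectation as any other policy. In these works the optimal arm does not change.

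The closest exact results with a changing optimal arm assume independent and identically distributed contexts from a finite set. \citet{hao2020} and \citet{tirinzoni2020} obtained the optimal regret constant for linear rewards, and \citet{baek2021} proved optimality of KL-UCB for random sets of available arms. The observation that free samples can make the regret sublogarithmic appears in \citet{hao2020}. In that setting each count in (\ref{eq:informal}) is zero or linear in $s$, so the answer depends only on which contexts occur. For adversarial availability, \citet{kleinberg2010} gave logarithmic regret bounds, but not the optimal constant for a given sequence. \citet{xu2020} built confidence bounds from counterfactual action counts, with the different aim of worst-case regret for general function classes.

For the max bandit problem, \citet{kikkawa2024a} proposed counting failures and introduced the MaxSearch algorithm. \citet{kikkawa2024b} added the oracle framework and the PIUCB algorithm. We know of no earlier matching upper and lower constants for a general sequence of targets.

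\section{Contributions}

\begin{itemize}
\item We prove an almost sure lower bound on failures for time-varying and history-dependent oracle quantities. It needs no assumption on the gaps.
\item We introduce LCUCB and prove that it attains this bound up to $o(\ln t)$, arm by arm, when near-ties are rare. Our conditions cover all regular exponential families and, for targets that depend on the mean, the nonparametric model of rewards in $[0,1]$.
\item We show that UCB policies with a common level $1-O(1/t)$ are not order-optimal in general. We also show that the $\varOmega(\ln t)$ lower bound of \citet{kikkawa2024b} needs further hypotheses.
\item For the Gaussian max bandit problem we find the optimal constant when the largest variance is unique, and we exhibit instances that have no optimal order.
\end{itemize}

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, $x^+=\max(x,0)$, and $\sup\varnothing=-\infty$. The reward model is a family $\{P_\theta:\theta\in\cP\}$, and $\KL(\theta,\vartheta)$ is the Kullback--Leibler divergence of $P_\theta$ from $P_\vartheta$. The set $\cP$ is standard Borel and all given maps are jointly Borel, so the suprema below are universally measurable.

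\begin{definition}[bandit problem]
An instance is a vector $(\theta_1,\dots,\theta_K)\in\cP^K$. The $n$-th pull of arm $k$ returns $r_{k,n}\sim P_{\theta_k}$, and all these rewards are independent. Round $t$ begins with a fresh uniform random variable $X_t$. The history $\mathcal H_t$ consists of $X_1,\dots,X_t$ and the arms and rewards of earlier rounds. A policy chooses the arm $k(t)$ as a function of $\mathcal H_t$. The oracle quantity is a known function
\[
z_{k,t}(\vartheta)=z_k(\vartheta,\mathcal H_t)\in[-\infty,\infty],\qquad \vartheta\in\cP .
\]
Arm $k$ is optimal in round $t$ if $z_{k,t}(\theta_k)=z_t^*:=\max_j z_{j,t}(\theta_j)$.
\end{definition}

\begin{remark}
The variables $X_t$ allow randomized policies and random targets, and the value $-\infty$ describes a sleeping arm. The definition of \citet{kikkawa2024b} formally also lets $z_{k,t}$ depend on the parameters of other arms and on later rounds. None of their examples does so, and we exclude both possibilities.
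\end{remark}

\begin{definition}[failures]
Among the first $t$ rounds, $N_k(t)$ counts the pulls of arm $k$, and $F_k(t)$ counts those pulls made when $k$ is not optimal. The number of failures is $N(t)=\sum_kF_k(t)$.
\end{definition}

\begin{definition}[consistency]
Let $0\le\delta<1$. A policy is $\delta$-consistent if $\E N(t)=O(t^{\delta+\varepsilon})$ on every instance for every $\varepsilon>0$. It is consistent if it is $0$-consistent.
\end{definition}

\begin{remark}
\citet{kikkawa2024b} require $\E N(t)=o(t^\delta)$ with $0<\delta<1$. We keep $\delta$ as a parameter so that our lower bound applies whether this is required for one exponent or for all of them.
\end{remark}

Fix a function $I:\cP\times\cP\to[0,\infty)$, called the rate. In exponential families we take $I=\KL$.

\begin{definition}[demand and deficit]
Let $B_k(t)$ be the number of rounds in $[t]$ in which arm $k$ is optimal, and let
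\[
G_k(\vartheta,t)=\#\{s\in[t]: z_{k,s}(\theta_k)<z_s^*<z_{k,s}(\vartheta)\}.
\]
For $0<\eta\le1$, the demand and the deficit of arm $k$ are
\[
D_k^\eta(t)=\sup_{\vartheta\in\cP}\frac{\ln\left(1+t^{-\delta}G_k(\vartheta,t)\right)}{\max\{I(\theta_k,\vartheta),\eta\}},
\qquad
\Phi_k^\eta(t)=\max_{s\in[t]}\left[D_k^\eta(s)-B_k(s)\right]^+ .
\]
Both are at most $\eta^{-1}\ln(1+t)$.
\end{definition}

\begin{definition}[near-ties and ties]
Round $s$ is $\eta$-close if some arm $k$ that is not optimal in that round satisfies
\[
\sup\{z_{k,s}(\vartheta):I(\theta_k,\vartheta)<\eta\}\ge z_s^* .
\]
Let $H^\eta(t)$ count the $\eta$-close rounds in $[t]$. Let $T_k(t)$ count the rounds in $[t]$ in which arm $k$ and some other arm are both optimal.
\end{definition}

\begin{remark}
If $I(\theta_k,\vartheta)<\eta$, then $G_k(\vartheta,t)\le H^\eta(t)$. Hence, when $H^\eta(t)=o(\ln t)$, replacing $\eta$ by a smaller constant changes the deficit by only $o(\ln t)$.
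\end{remark}

\section{Key Claims}

\begin{theorem}[exact optimality of LCUCB]\label{thm:main}
Let $0\le\delta<1$, and assume the following.
\renewcommand{\labelenumi}{\alph{enumi})}
\begin{enumerate}
\item There are statistics $E_n(\vartheta)\ge0$ of $n$ rewards, with $E_0(\vartheta)=1$, that have two properties under every $P_\theta$. First, $\Prob[\sup_nE_n(\theta)\ge x]\le1/x$ for all $x>0$. Second, there is a random integer $\nu\ge1$ with finite mean such that
\begin{equation}\label{eq:growth}
\ln E_n(\vartheta)\ge nI(\theta,\vartheta)-n^{4/5}\left(1+I(\theta,\vartheta)\right)
\quad\text{for all }n\ge\nu\text{ and }\vartheta\in\cP .
\end{equation}
\item For every $\theta\in\cP$ and $\varepsilon>0$ there is a finite set $\Gamma\subset\cP$ such that, whenever $I(\theta,\vartheta)\le1/\varepsilon$,
\[
z_{k,t}(\vartheta)\le\max\left\{z_{k,t}(\vartheta'):\vartheta'\in\Gamma,\ \KL(\theta,\vartheta')\le I(\theta,\vartheta)+\varepsilon\right\}
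\]
for all arms, rounds, and histories.
\item Under Algorithm \ref{alg}, on every instance and for all $b,\varepsilon>0$, the choice $\eta=t^{-b}$ gives $\E H^\eta(t)=O(t^{\delta+\varepsilon})$.
\end{enumerate}
Then every $\delta$-consistent policy satisfies, for every instance, arm $k$, and $\eta\in(0,1]$,
\begin{equation}\label{eq:lower}
F_k(t)\ge\Phi_k^\eta(t)-o(\ln t)\quad\text{almost surely and in expectation.}
\end{equation}
Algorithm \ref{alg} is $\delta$-consistent. If $H^\eta(t)+T_k(t)=o(\ln t)$ almost surely, it satisfies
\begin{equation}\label{eq:exact}
F_k(t)=\Phi_k^\eta(t)+o(\ln t)\quad\text{almost surely.}
\end{equation}
If $\delta=0$ and $\E[H^\eta(t)+T_k(t)]=o(\ln t)$, then (\ref{eq:exact}) holds in expectation.
\end{theorem}

\begin{remark}
Condition (a) says that evidence against $\vartheta$ accumulates at rate $I$. Condition (b) says that finitely many alternatives represent all the others. Neither restricts how the oracle quantity changes between rounds, and Corollary \ref{cor:models} verifies both in standard models. The hypotheses on $H^\eta$ and $T_k$ take the place of the interval-width and uniqueness conditions of \citet{kikkawa2024b}.
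\end{remark}

In Algorithm \ref{alg}, $E_{k,n}(\vartheta)$ is $E_n(\vartheta)$ evaluated on $r_{k,1},\dots,r_{k,n}$, and
\[
h(t)=(1+\ln t)^2 .
\]
Ties are broken by any fixed rule. The algorithm uses neither $\eta$ nor future oracle quantities, and it always pulls an arm with the largest upper confidence bound.

\begin{algorithm}[ht]
\caption{Local-clock UCB (LCUCB)}\label{alg}
\begin{algorithmic}[1]
\STATE $M_k(\vartheta)\leftarrow0$ for all $k\in[K]$ and $\vartheta\in\cP$
\FOR{$t=1,2,\dots$}
\STATE $C_k\leftarrow\{\vartheta:E_{k,N_k(t-1)}(\vartheta)\le h(t)\}$ for all $k$ \hfill (base sets)
\STATE $U_k\leftarrow\sup_{\vartheta\in C_k}z_{k,t}(\vartheta)$ for all $k$, and $\ell\leftarrow\argmax_kU_k$ \hfill (leader)
\IF{$N_\ell(t-1)<h(t)$}
\STATE Pull $k(t)=\ell$. \hfill (plain round)
\ELSE
\STATE $C_k\leftarrow\{\vartheta:E_{k,N_k(t-1)}(\vartheta)\le h(t)(1+t^{-\delta}M_k(\vartheta))\}$ for all $k$ \hfill (clocked round)
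\STATE $U_k\leftarrow\sup_{\vartheta\in C_k}z_{k,t}(\vartheta)$ for all $k$
\STATE Pull $k(t)=\argmax_kU_k$.
\STATE Add $1$ to $M_k(\vartheta)$ for all $k\ne k(t)$ and all $\vartheta$ with $z_{k,t}(\vartheta)>U_{k(t)}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The clock $M_k(\vartheta)$ advances only when excluding $\vartheta$ has changed the decision. Plain rounds ensure that the exploration of one arm does not use up the scarce free samples of another.

Theorem \ref{thm:main} follows from two propositions, neither of which assumes anything about gaps.

\begin{proposition}[upper bound]\label{prop:upper}
Assume (a) and fix an instance. There is a constant $C$, independent of $t$ and $\eta\in(0,1]$, such that LCUCB satisfies
\begin{equation}\label{eq:crudeMean}
\E N(t)\le\E H^\eta(t)+C\left(t^\delta+\eta^{-5}+\eta^{-1}\ln t\right).
\end{equation}
Moreover, for each fixed $\eta$ and each arm $k$,
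\begin{equation}\label{eq:sharp}
F_k(t)\le\Phi_k^\eta(t)+3H^\eta(t)+2T_k(t)+R(t),
\end{equation}
where $R(t)=O((\ln t)^{4/5})$ almost surely. If $\delta=0$, then also $\E R(t)=O((\ln t)^{4/5})$.
\end{proposition}

\begin{proposition}[lower bound]\label{prop:lower}
Assume (b). For every $\delta$-consistent policy, instance, arm $k$, and $\eta\in(0,1]$, the ratio $[\Phi_k^\eta(t)-F_k(t)]^+/\ln t$ tends to zero almost surely and in expectation.
\end{proposition}

Indeed, Proposition \ref{prop:lower} is (\ref{eq:lower}). Condition (c) and (\ref{eq:crudeMean}), with $\eta=t^{-b}$ and $b$ arbitrarily small, show that LCUCB is $\delta$-consistent. Thus (\ref{eq:lower}) applies to LCUCB, and together with (\ref{eq:sharp}) it gives (\ref{eq:exact}).

\section{Proofs}

We omit the superscript $\eta$ in this section and say ``close'' for ``$\eta$-close''.

\subsection{Proof for Proposition \ref{prop:upper}}

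Let $C_k(s)$ and $U_k(s)$ be the sets and bounds that determine the pull in round $s$, and put $U(s)=\max_kU_k(s)=U_{k(s)}(s)$. Let $M_k(\vartheta,s)$ be the clock after round $s$. The set $C_k(s)$ always contains the base set. Since $1+M_k(\vartheta,s-1)\le s$ and $\ln h(s)\le2\ln s$,
\begin{equation}\label{eq:level}
\ln h(s)+\ln\left(1+s^{-\delta}M_k(\vartheta,s-1)\right)\le3\ln s .
\end{equation}
Let $\nu$ be the largest of the $K$ random integers given by (a), so that $\E\nu<\infty$. Put
\[
W=\max_k\sup_nE_{k,n}(\theta_k)\ge1,\qquad W_t=\min\{W,h(t)\}.
\]
By (a), $\Prob[W\ge x]\le K/x$. Hence $W<\infty$ almost surely and $\E W_t\le1+K\ln h(t)$.

\begin{lemma}\label{lem:samples}
Let $x\ge0$ and $\bar n(x)=(4/\eta)^5+2x/\eta$. If $I(\theta_k,\vartheta)\ge\eta$ and $\ln E_{k,n}(\vartheta)\le x$, then
\[
n\le\nu+\bar n(x)\qquad\text{and}\qquad
n\le\nu+\frac{x}{I(\theta_k,\vartheta)}+\frac2\eta\,\bar n(x)^{4/5}.
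\]
\end{lemma}
\begin{proof}
We may assume $n\ge\nu$. Dividing (\ref{eq:growth}) by $I(\theta_k,\vartheta)$ gives $n\le x/I(\theta_k,\vartheta)+(2/\eta)n^{4/5}$. If $n>(4/\eta)^5$, the last term is less than $n/2$, so $n\le2x/\eta$. Thus $n\le\bar n(x)$ in either case. Substituting this into the last term proves the second bound.
\end{proof}

We apply the lemma through the following consequence of the definition of a close round.
\begin{quote}
$(*)$ Suppose that round $s$ is not close, that arm $k$ is not optimal in it, and that the supremum of $z_{k,s}$ over a set is at least $z_s^*$. Then this set contains some $\vartheta$ with $I(\theta_k,\vartheta)\ge\eta$.
\end{quote}

\paragraph{Step 1: a rough bound.}
We divide the failures in $[t]$ that occur in rounds that are not close into three classes.

The first class has $U(s)\ge z_s^*$. By $(*)$, (\ref{eq:level}), and Lemma \ref{lem:samples}, the pulled arm satisfies
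\begin{equation}\label{eq:over}
N_{k(s)}(s-1)\le\nu+\bar n(3\ln s).
\end{equation}
Each such round increases the pull count on the left, so this class has at most $K(\nu+\bar n(3\ln t)+1)$ rounds.

The second class consists of plain rounds with $U(s)<z_s^*$. An optimal arm $j$ then has $\theta_j\notin C_j(s)$, so $h(s)<W$. The pulled arm has fewer than $h(s)\le W_t$ earlier pulls. This class therefore has at most $K\lceil W_t\rceil\le2KW_t$ rounds.

The third class consists of clocked rounds with $U(s)<z_s^*$. In each of them an optimal arm $j$ is not pulled and $M_j(\theta_j)$ advances. This clock can advance only when $\theta_j\notin C_j(s)$. If it advances for the $m$-th time in round $s$, where $m\le s\le t$, then
\[
W>h(s)\left(1+s^{-\delta}(m-1)\right)\ge t^{-\delta}mh(m).
\]
So this class has at most $KV_t$ rounds, where $V_t=\#\{m\ge1:mh(m)<t^\delta W\}$. Since $\sum_m1/(mh(m))\le2$, we have $\E V_t\le2Kt^\delta$.

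In total, the number of failures in $[t]$ outside close rounds is at most
\begin{equation}\label{eq:crude}
K\left(\nu+\bar n(3\ln t)+1+2W_t+V_t\right).
\end{equation}
Taking expectations proves (\ref{eq:crudeMean}).

\paragraph{Step 2: early failures.}
From now on, $\lambda=1+\ln t$, and $C$ denotes a constant that depends only on $K$ and $\eta$ and may change from line to line. Let $t_0$ be the last round with $h(t_0)<W$, or $t_0=0$ if there is none. After round $t_0$, the base set of every arm contains its true parameter. Hence the base bound of the leader, and also $U(s)$, is at least $z_s^*$ for $s>t_0$.

Call a failure \emph{ordinary} if it occurs after $t_0$ in a round that is not close. Every ordinary failure satisfies (\ref{eq:over}). The number of other failures in $[t]$ is at most
\[
Q=H(t)+Y_t,
\]
where $Y_t$ counts the failures outside close rounds up to $t'=\min\{t,t_0\}$. Clearly $Y_t\le t_0<\infty$ almost surely. If $t'\ge1$, then $\ln t'\le h(t')\le W_t$, so (\ref{eq:crude}) at time $t'$ gives $Y_t\le C(\nu+W_t+V_t)$. For $\delta=0$ it follows that $\E Y_t=O(\ln\ln t)$.

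\paragraph{Step 3: few free samples are missed.}
Fix $k$ and $t$. If arm $k$ has no ordinary failure in $[t]$, then $F_k(t)\le Q$. Otherwise, let $s$ be the last one and put $n=N_k(s-1)$. By (\ref{eq:over}), $n\le\nu+\bar n(3\ln t)$. Let $A$ be the number of rounds before $s$ in which $k$ is optimal but is not pulled. We claim that
\begin{equation}\label{eq:missed}
A\le T_k(t)+Q+C(\nu+\lambda^{1/2}).
\end{equation}
Apart from at most $T_k(t)+Q$ exceptions, a round $u$ counted by $A$ has $k$ as its unique optimal arm and is an ordinary failure of some arm $i$. We bound $N_i(u-1)$ in such a round.

If $u$ is plain, then $(*)$ and Lemma \ref{lem:samples}, applied to the base set, give $N_i(u-1)\le\nu+\bar n(\ln h(t))\le C(\nu+\lambda^{1/2})$.

If $u$ is clocked, its leader $\ell$ satisfies $N_\ell(u-1)\ge h(u)$. If $\ell=k$, then $N_\ell(u-1)\le n$. If $\ell\ne k$, then $\ell$ is not optimal, and $(*)$ and Lemma \ref{lem:samples} apply to its base set. In both cases
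\[
(\ln u)^2\le h(u)\le N_\ell(u-1)\le\nu+\bar n(3\ln t).
\]
Thus $\ln u\le C(\nu+\lambda^{1/2})$, and (\ref{eq:over}) in round $u$ again gives $N_i(u-1)\le C(\nu+\lambda^{1/2})$.

Each of these rounds increases $N_i$. Summing over $i$ proves (\ref{eq:missed}).

\paragraph{Step 4: comparison with the demand.}
Suppose that $M_k(\vartheta)$ advances in a round $u$ with $t_0<u<s$. Then $k$ is not pulled and $z_{k,u}(\vartheta)>U(u)\ge z_u^*$. This round is counted by $A$ if $k$ is optimal, and by $G_k(\vartheta,s)$ if it is not. Hence $M_k(\vartheta,s-1)\le G_k(\vartheta,s)+t_0+A$, and
\begin{equation}\label{eq:clock}
1+s^{-\delta}M_k(\vartheta,s-1)\le\left(1+s^{-\delta}G_k(\vartheta,s)\right)(1+t_0)(1+A).
\end{equation}
Because $t_0<t$, we have $\ln(1+t_0)\le W_t$. This is trivial for $t_0=0$, and otherwise follows from $\ln(1+t_0)\le h(t_0)$.

By $(*)$, some $\vartheta\in C_k(s)$ has $I(\theta_k,\vartheta)\ge\eta$. Apply the second bound of Lemma \ref{lem:samples} with $x$ equal to the left side of (\ref{eq:level}). With (\ref{eq:clock}), this gives
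\begin{align*}
n&\le\nu+D_k(s)+\frac{\ln h(t)+W_t+\ln(1+A)}{\eta}+\frac2\eta\,\bar n(3\ln t)^{4/5}\\
&\le D_k(s)+A+C(\nu+W_t+\lambda^{4/5}),
\end{align*}
where we used $\eta^{-1}\ln(1+A)\le A+C$.

Arm $k$ is not optimal in round $s$, so exactly $B_k(s)-A$ of its first $n$ pulls were made when it was optimal. It has at most $Q$ failures in $(s,t]$. Therefore, by (\ref{eq:missed}),
\begin{align*}
F_k(t)&\le n-B_k(s)+A+1+Q\\
&\le D_k(s)-B_k(s)+2A+Q+C(\nu+W_t+\lambda^{4/5})\\
&\le\Phi_k(t)+3Q+2T_k(t)+C(\nu+W_t+\lambda^{4/5}).
\end{align*}
This is (\ref{eq:sharp}) with $R(t)=3Y_t+C(\nu+W_t+\lambda^{4/5})$. The bounds on $Y_t$ and $W_t$ give the stated size of $R(t)$. \qed

\begin{remark}
The division according to whether $U(s)\ge z_s^*$ is the standard one for UCB policies \citep{auer2002,cappe2013}. The standard proof makes underestimation unlikely in every round. Here underestimation advances the clock of the true parameter and so corrects itself. For a fixed target, \citet{ramdas2026} also uses e-processes and gives priority to a leader with few samples, there in order to estimate the leader accurately.
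\end{remark}

\subsection{Proof for Proposition \ref{prop:lower}}

In this subsection, $Z$ denotes an almost surely finite random constant that does not depend on $t$ and may change from line to line.

\begin{lemma}\label{lem:change}
Let the policy be $\delta$-consistent, let $\kappa=\KL(\theta_k,\vartheta)<\infty$, and let $\varepsilon>0$. Almost surely, for all $t$,
\[
\ln\left(1+t^{-\delta}G_k(\vartheta,t)\right)\le(\kappa+\varepsilon)N_k(t)+\varepsilon\ln t+Z .
\]
\end{lemma}
\begin{proof}
Let $\E'$ refer to the instance in which $\theta_k$ is replaced by $\vartheta$. Let $N'(t)$ be the number of failures of the observed trajectory when it is scored according to that instance. This is a nondecreasing function of $t$, determined by the history. In every round counted by $G_k(\vartheta,t)$, arm $k$ is the unique optimal arm of the modified instance. Hence
\begin{equation}\label{eq:score}
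G_k(\vartheta,t)\le N_k(t)+N'(t).
\end{equation}

Put $L_n=\sum_{i\le n}\ln(dP_{\theta_k}/dP_\vartheta)(r_{k,i})$. The law of $\mathcal H_{s+1}$ has density $\exp(L_{N_k(s)})$ with respect to its law in the modified instance. For $x>0$, let $\tau$ be the first $s$ with $N'(s)\exp(-L_{N_k(s)})>x$. Then
\[
x\,\Prob[\tau\le t]\le\sum_{s\le t}\E\left[\mathbb I[\tau=s]N'(s)e^{-L_{N_k(s)}}\right]
\le\sum_{s\le t}\E'\left[\mathbb I[\tau=s]N'(s)\right]\le\E'N'(t).
\]
Take $t=2^j$ and $x=t^{\delta+\varepsilon}$. By $\delta$-consistency, the probability is $O(2^{-j\varepsilon/2})$. The Borel--Cantelli lemma now shows that, almost surely,
\[
N'(t)\le Zt^{\delta+\varepsilon}e^{L_{N_k(t)}}\quad\text{for all }t .
\]
By the strong law of large numbers, $L_n\le(\kappa+\varepsilon)n+Z$ for all $n$. Also, $(1+n)e^{-\varepsilon n}$ is bounded. Inserting these facts into (\ref{eq:score}) gives $1+t^{-\delta}G_k(\vartheta,t)\le Zt^\varepsilon e^{(\kappa+\varepsilon)N_k(t)}$.
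\end{proof}

Fix $\varepsilon>0$ and take the set $\Gamma$ that (b) provides for $\theta_k$. If $I(\theta_k,\vartheta)\le1/\varepsilon$, then each round counted by $G_k(\vartheta,t)$ is counted by $G_k(\vartheta',t)$ for some $\vartheta'\in\Gamma$ with $\KL(\theta_k,\vartheta')\le I(\theta_k,\vartheta)+\varepsilon$. So $G_k(\vartheta,t)$ is at most $|\Gamma|$ times the largest of these counts. Apply Lemma \ref{lem:change} to the finitely many members of $\Gamma$ with finite divergence. We obtain, simultaneously for all such $\vartheta$ and all $t$,
\[
\ln\left(1+t^{-\delta}G_k(\vartheta,t)\right)\le\left(I(\theta_k,\vartheta)+2\varepsilon\right)N_k(t)+\varepsilon\ln t+Z .
\]
Every other $\vartheta$ contributes at most $\varepsilon\ln(1+t)$ to the supremum that defines the demand. Thus
\[
D_k(t)\le(1+2\varepsilon/\eta)N_k(t)+(\varepsilon/\eta)\ln(1+t)+Z .
\]
Whenever $N_k(t)<D_k(t)$, we have $N_k(t)\le\eta^{-1}\ln(1+t)$. Consequently,
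\[
[D_k(t)-N_k(t)]^+\le3\varepsilon\eta^{-2}\ln(1+t)+Z\quad\text{for all }t .
\]
For $s\le t$ we have $F_k(t)\ge F_k(s)\ge[N_k(s)-B_k(s)]^+$. Therefore
\[
\Phi_k(t)-F_k(t)\le\max_{s\le t}[D_k(s)-N_k(s)]^+\le3\varepsilon\eta^{-2}\ln(1+t)+Z .
\]
Letting $\varepsilon\to0$ along a sequence proves almost sure convergence. The ratio in the proposition is at most $2/\eta$ for $t\ge2$, so it also converges in expectation. \qed

\begin{remark}
The change of measure is that of \citet{lai1985}. Applying it to the rescored count $N'(t)$ keeps the argument on a single trajectory. We never have to compare the sequences of targets that two instances would generate, which is why dependence on the history causes no difficulty.
\end{remark}

\section{Discussion}

We first give conditions that are easy to check. A function on an interval is quasi-convex if its maximum over each closed subinterval is attained at an endpoint. Monotone functions and convex functions have this property.

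\begin{corollary}\label{cor:models}
Conditions (a) and (b) hold in each of the following cases.
\begin{enumerate}
\item The model is a minimal exponential family whose full natural parameter space $\cP\subset\mathbb R^d$ is open, and $I=\KL$. In some fixed system of continuous coordinates on $\cP$, every $z_{k,t}$ is quasi-convex in each coordinate separately.
\item The model consists of all distributions on $[0,1]$ with mean $m(\vartheta)\in(0,1)$, and $I(\theta,\vartheta)=\inf\{\KL(\theta,\vartheta'):m(\vartheta')=m(\vartheta)\}$. Every $z_{k,t}$ is a quasi-convex function of the mean.
\end{enumerate}
If, in addition, the $z_{k,t}$ range over a fixed finite set of continuous functions with values in $[-\infty,\infty]$, then on each instance $H^\eta\equiv0$ for small $\eta$, and (c) holds.
\end{corollary}
\begin{proof}
\emph{Case 1.} Write the densities as $f(r;\vartheta)=\exp(\langle\vartheta,\varphi(r)\rangle-\Lambda(\vartheta))$. The function $\KL(\theta,\cdot)$ is smooth and strictly convex, with minimum $0$ at $\theta$. Hence $|\vartheta-\theta|\le C(1+\KL(\theta,\vartheta))$, where constants may now depend on $\theta$. Its sublevel sets are compact, because $\Lambda$ is lower semicontinuous on $\mathbb R^d$ and infinite outside $\cP$.

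We use the method of mixtures \citep{robbins1970}. For a positive continuous probability density $w$ on $\cP$, put
\[
E_n(\vartheta)=\int\prod_{i\le n}\frac{f(r_i;u)}{f(r_i;\vartheta)}\,w(u)\,du .
\]
Under $P_\theta$, the sequence $E_n(\theta)$ is a nonnegative martingale with mean one, so Ville's inequality gives the first part of (a). With $\xi_n=\sum_{i\le n}(\varphi(r_i)-\nabla\Lambda(\theta))$, we have
\begin{align*}
\ln E_n(\vartheta)&=\ln E_n(\theta)+n\KL(\theta,\vartheta)-\langle\vartheta-\theta,\xi_n\rangle,\\
E_n(\theta)&=\int e^{\langle u-\theta,\xi_n\rangle-n\KL(\theta,u)}w(u)\,du .
\end{align*}
Restrict the last integral to a ball of radius $c/\sqrt n$ about $\theta$, with $c$ small. There $n\KL(\theta,u)$ is bounded and the linear term has average zero. Jensen's inequality gives $\ln E_n(\theta)\ge-(d/2)\ln n-C$. So (\ref{eq:growth}) holds for all large $n$ with $|\xi_n|\le n^{3/4}$. Since $\E|\xi_n|^{12}=O(n^6)$, we have $\Prob[|\xi_n|>n^{3/4}]=O(n^{-3})$, and the last exceptional $n$ has finite mean.

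For (b), cover $\{\vartheta:\KL(\theta,\vartheta)\le1/\varepsilon\}$ by finitely many closed coordinate boxes in $\cP$, on each of which $\KL(\theta,\cdot)$ varies by at most $\varepsilon$. Every $z_{k,t}$ attains its maximum over a box at a vertex. Let $\Gamma$ be the set of all vertices.

\emph{Case 2.} Write $I(\theta,\vartheta)=J(m)$ with $m=m(\vartheta)$. The function $J$ is finite and convex on $(0,1)$, hence continuous. It is at least the divergence between the Bernoulli distributions with means $m(\theta)$ and $m$. In particular,
\begin{equation}\label{eq:J}
-\ln(m(1-m))\le C(1+J(m)).
\end{equation}
For (b), cut the compact interval $\{J\le1/\varepsilon\}$ into finitely many pieces on which $J$ varies by at most $\varepsilon/2$. For each endpoint $m'$, put into $\Gamma$ a distribution with mean $m'$ and divergence at most $J(m')+\varepsilon/2$.

For (a), we use the universal portfolio statistic, as in \citet{orabona2024}:
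\[
E_n(\vartheta)=\int_0^1\prod_{i\le n}u_\beta(r_i)\,d\beta,\qquad
u_\beta(r)=\frac{\beta r}{m}+\frac{(1-\beta)(1-r)}{1-m}.
\]
At $\vartheta=\theta$ this is again a nonnegative martingale with mean one. \citet{honda2010} proved that
\[
\inf\{\KL(\theta,\vartheta'):m(\vartheta')\ge m\}=\max_{0\le y\le1/(1-m)}\E\ln(1-y(r-m)).
\]
By convexity the left side equals $J(m)$ for $m\ge m(\theta)$, and the reflection $r\mapsto1-r$ handles $m<m(\theta)$. Since $u_\beta(r)=1+(r-m)(\beta-m)/(m(1-m))$, there is $\beta^*\in[0,1]$ with $J(m)=\E\ln u_{\beta^*}(r)$.

Let $n\ge2$ and $\beta=(1-1/n)\beta^*+v/n$ with $v\in[1/3,2/3]$. Then $u_\beta\ge(1-1/n)u_{\beta^*}$, so $n\E\ln u_\beta\ge nJ(m)-\ln4$. Also $1/(3n)\le u_\beta\le1/(m(1-m))$, and $u_\beta$ is monotone. By (\ref{eq:J}), the total variation of $\ln u_\beta$ is at most $\ln(3n)+C(1+J(m))$. Let $d_n$ be the uniform distance between the empirical and true distribution functions. Integration by parts, on this interval of $\beta$ of length $1/(3n)$, gives
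\[
\ln E_n(\vartheta)\ge nJ(m)-\ln(12n)-nd_n\left[\ln(3n)+C(1+J(m))\right].
\]
So (\ref{eq:growth}) holds for all large $n$ with $d_n\le n^{-1/4}$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\Prob[d_n>n^{-1/4}]\le2e^{-2\sqrt n}$, and the last exceptional $n$ has finite mean.

Finally, as $\eta\to0$, the set $\{I(\theta_k,\cdot)<\eta\}$ shrinks to $\theta_k$ in Case 1, and its means shrink to $m(\theta_k)$ in Case 2. Finitely many strict inequalities between continuous functions survive a small perturbation, which proves the last statement.
\end{proof}

\subsection{Fixed targets and sleeping arms}

Let $z_{k,t}=z$ be fixed and continuous, as in Corollary \ref{cor:models}. For a non-optimal arm, $B_k\equiv0$, and $G_k(\vartheta,t)$ is $t$ or $0$. Theorem \ref{thm:main} gives
\[
\frac{F_k(t)}{\ln t}\to\frac{1-\delta}{\inf\{I(\theta_k,\vartheta):z(\vartheta)>z^*\}}\quad\text{almost surely.}
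\]
This recovers the known constant of \citet{burnetas1996} and the factor $1-\delta$ of \citet{salomon2011}. In the rest of the paper, $\delta=0$.

Next, take a one-parameter natural exponential family and an instance with distinct means $\mu_k$. Let the oracle quantity be the mean for awake arms and $-\infty$ for sleeping arms. The nonempty set of awake arms may be any function of the history. Let $n_{k,j}(t)$ count the rounds in which $k$ is awake and $j$ is the best awake arm. Then $G_k(\vartheta,t)$ is the sum of $n_{k,j}(t)$ over the arms $j$ whose mean is above $\mu_k$ and below the mean of $\vartheta$. The logarithm of this sum is within $\ln K$ of that of its largest term. Theorem \ref{thm:main} therefore gives, with no condition on the availability sequence, the optimal count
\[
F_k(t)=\max_{s\le t}\left[\max_{j:\mu_j>\mu_k}\frac{\ln(1+n_{k,j}(s))}{\KL(\theta_k,\theta_j)}-B_k(s)\right]^++o(\ln t).
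\]
For example, take two Gaussian arms with unit variance and $\mu_1-\mu_2=\varDelta>0$. Suppose that arm 2 is always awake and that arm 1 sleeps in $(a+o(1))\ln t$ of the first $t$ rounds. Then the optimal coefficient of $\ln t$ is $(2/\varDelta^2-a)^+$.

\subsection{Loss caused by a common confidence level}

Keep the two unit-variance Gaussian arms. Let $\mathcal T$ be a fixed set of rounds with $|\mathcal T\cap[t]|=\lfloor t^\gamma\rfloor$ if $0<\gamma\le1$, and $|\mathcal T\cap[t]|=\lfloor(\ln t)^2\rfloor$ if $\gamma=0$. Let the oracle quantity be the mean, except that arm 2 pays a penalty $c\in(0,\infty]$ outside $\mathcal T$. Then $G_2(\vartheta,t)=|\mathcal T\cap[t]|$ for $\mu_1<\vartheta\le\mu_1+c$, and $G_2(\vartheta,t)=t$ for $\vartheta>\mu_1+c$. So LCUCB is consistent and satisfies
\begin{equation}\label{eq:penalty}
\frac{N(t)}{\ln t}\to\max\left\{\frac{2\gamma}{\varDelta^2},\frac{2}{(\varDelta+c)^2}\right\}.
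\end{equation}
Policies of the kind considered by \citet{kikkawa2024b} gain nothing from the penalty.

\begin{proposition}\label{prop:common}
In this example, let a policy pull an arm whose confidence interval has the largest upper end. Suppose that on every instance each interval misses $z_{k,t}(\theta_k)$ with probability $O(1/t)$. Suppose also that the interval of arm 1 has width at most $C((\ln t)/N_1(t-1))^d$ for some constants $C,d>0$. Then $\Prob[N(t)\ge a\ln t]\to1$ for every $a<2/\varDelta^2$.
\end{proposition}
\begin{proof}
Fix $0<\varepsilon<1$. Put $\vartheta=\mu_1+2\varepsilon$, $\kappa=(\varDelta+2\varepsilon)^2/2$, and $n_t=(1-\varepsilon)^3(\ln t)/\kappa$. Let $L_n$ be the log-likelihood ratio of $\mu_2$ against $\vartheta$ for the first $n$ rewards of arm 2. Consider the event
\[
\mathcal A_t=\left\{N_2(t)\le n_t,\ \max_{n\le n_t}L_n\le(1-\varepsilon)^2\ln t\right\}.
\]
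The second condition has probability tending to one, and $N(t)=N_2(t)$. Since $\varepsilon$ is arbitrary, it suffices to show that $\Prob[\mathcal A_t]\to0$.

Let $s\in\mathcal T_t:=\mathcal T\cap(t^{1-\varepsilon},t]$ with $t$ large. On $\mathcal A_t$ we have $N_1(s-1)\ge s/2$, so the interval of arm 1 has width less than $\varepsilon$. If arm 1 is pulled in round $s$, then either its interval misses $\mu_1$, or the upper end for arm 2 is less than $\vartheta$. The first event has probability $O(1/s)$. The second has probability $O(1/s)$ in the instance $(\mu_1,\vartheta)$. By a change of measure, its intersection with $\{L_{N_2(s-1)}\le(1-\varepsilon)^2\ln t\}$ has probability $O(t^{(1-\varepsilon)^2}/s)$ in the true instance. Hence $\Prob[\mathcal A_t,\ k(s)=1]\to0$ uniformly in $s\in\mathcal T_t$.

Since $|\mathcal T_t|/\ln t\to\infty$, on $\mathcal A_t$ arm 1 is pulled in at least half the rounds of $\mathcal T_t$. Averaging over $s$ gives $\Prob[\mathcal A_t]\to0$.
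\end{proof}

For small $\gamma$ and large $c$, such policies exceed (\ref{eq:penalty}) by an arbitrarily large factor. For $\gamma=0$ and $c=\infty$ they make $\varOmega(\ln t)$ failures, while LCUCB makes $O((\ln t)^{4/5})$ by (\ref{eq:sharp}). They are therefore not order-optimal.

\subsection{The max bandit problem with expected improvement or probability of improvement}

Let the rewards be Gaussian with unknown mean and standard deviation, $\vartheta=(\mu,\sigma)$. Let $y_t$ be the largest reward before round $t$, with $y_1=0$. Put $x(\vartheta)=(y_t-\mu)/\sigma$. Let $S$ be the standard normal survival function and $\psi(x)=\int_x^\infty S(u)\,du$. The oracle quantities behind MaxSearch and PIUCB are, respectively, the expected improvement and the probability of improvement:
\[
z_{k,t}(\vartheta)=\sigma\psi(x(\vartheta))\qquad\text{and}\qquad z_{k,t}(\vartheta)=S(x(\vartheta)).
\]

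\begin{corollary}\label{cor:max}
For either oracle quantity, LCUCB is consistent. Put $\sigma_*=\max_k\sigma_k$ and $\rho_k=\sigma_k^2/\sigma_*^2$.
\begin{enumerate}
\item If exactly one arm has $\sigma_k=\sigma_*$, then LCUCB satisfies
\[
\frac{N(t)}{\ln t}\to\sum_{k:\sigma_k<\sigma_*}\frac{2}{\rho_k-1-\ln\rho_k}
\]
almost surely and in expectation. No consistent policy has a smaller lower limit in either sense.
\item If two arms with $\sigma_k=\sigma_*$ have different means, then every consistent policy satisfies $N(t)/\ln t\to\infty$ almost surely.
\item For every function $g(t)\to\infty$, some consistent policy satisfies $\E N(t)=O(g(t)\ln t)$ on every instance.
\end{enumerate}
\end{corollary}
\begin{proof}
Both oracle quantities are monotone in $\mu$ and in $\sigma$ separately, so Corollary \ref{cor:models} gives (a) and (b). Let $\mu_*$ be the largest mean among the arms with $\sigma_k=\sigma_*$. Call an arm \emph{top} if its parameter is $\theta_*=(\mu_*,\sigma_*)$. Let $\tau(y)$ be the total number of rounds with $y_t<y$. Each pull exceeds $y$ with probability bounded away from zero, so $\E\tau(y)<\infty$ under every policy.

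For $x,a\ge0$, comparison of normal densities gives $S(x+a)\le e^{-a^2/2}S(x)$, and integration gives the same inequality for $\psi$. Thus, for both oracle quantities and $a>0$,
\begin{equation}\label{eq:compare}
x(\vartheta)\ge x(\vartheta')+a,\quad x(\vartheta')\ge0,\quad\sigma/\sigma'<e^{a^2/2}
\quad\Longrightarrow\quad z_{k,t}(\vartheta)<z_{k,t}(\vartheta').
\end{equation}
For an arm $k$ that is not top, $x(\theta_k)-x(\theta_*)$ is a positive constant or tends to infinity with $y_t$. Choose $a>0$ and $\bar y\ge\max\{1,\mu_*\}$ such that all these differences are at least $2a$ when $y_t\ge\bar y$. In such rounds the optimal arms are exactly the top arms.

For small $\eta$, the compact set $\{\KL(\theta_k,\cdot)\le\eta\}$ lies within distance $C\sqrt\eta$ of $\theta_k$. On this set, $\sigma/\sigma_*<e^{a^2/2}$, and $|x(\vartheta)-x(\theta_k)|\le C'y_t\sqrt\eta$ when $y_t\ge\bar y$. By (\ref{eq:compare}), no round with $\bar y\le y_t\le a/(C'\sqrt\eta)$ is $\eta$-close. For $\eta=t^{-b}$ and large $t$, it follows that
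\[
\E H^\eta(t)\le\E\tau(\bar y)+t^2\sum_k\Prob\left[r_{k,1}>at^{b/2}/C'\right]=O(1).
\]
This proves (c), and hence consistency.

We need two more consequences of (\ref{eq:compare}). If $\vartheta$ has $\sigma>\sigma_*$, then $z_{k,t}(\vartheta)>z_t^*$ once $y_t$ is large. So $G_k(\vartheta,t)=t-O(1)$ almost surely for every arm $k$ that is not top. On a compact set of parameters with $\sigma<\sigma_*$, the maximum of $z_{k,t}$ is less than $z_t^*$ once $y_t$ is large. So $G_k(\vartheta,t)\le\tau(y)$ on that set, for a single $y$.

\emph{Part 1.} For an arm $k$ that is not top,
\[
\KL(\theta_k,\vartheta)=\ln\frac{\sigma}{\sigma_k}+\frac{\sigma_k^2+(\mu-\mu_k)^2}{2\sigma^2}-\frac12 .
\]
Its infimum over $\sigma>\sigma_*$ and its minimum over $\sigma\ge\sigma_*$ both equal $\kappa_k=(\rho_k-1-\ln\rho_k)/2$. Every sublevel set below $\kappa_k$ is compact and has $\sigma<\sigma_*$. Take $\eta$ smaller than all $\kappa_k$. The preceding paragraph shows that $D_k^\eta(t)/\ln t\to1/\kappa_k$ almost surely under every policy. Since $B_k(t)\le\tau(\bar y)$, the deficit has the same limit, and by boundedness it has it in expectation too. The counts $H^\eta(t)$ and $T_k(t)$, and the failures of the top arm, are at most $\tau(y)$ for some $y$. Theorem \ref{thm:main} completes this part.

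\emph{Part 2.} Some arm $k$ that is not top has $\sigma_k=\sigma_*$. For every $\eta$, there is a parameter with $\sigma>\sigma_*$ and $\KL(\theta_k,\vartheta)<\eta$. Hence $\Phi_k^\eta(t)\ge\eta^{-1}\ln t-O(1)$ almost surely. Apply Proposition \ref{prop:lower} and let $\eta\to0$ along a sequence.

\emph{Part 3.} Choose a nondecreasing sequence $a_t\ge1$ with $a_t\to\infty$ and $a_t^2=O(\min\{g(t),(\ln t)^{1/4}\})$. Run LCUCB with the substitute oracle quantity $\tilde z_{k,t}(\vartheta)=\mu+a_t\sigma$. On each instance there are $t_1$ and $c>0$ such that, in all rounds $s\ge t_1$, the top arms lead every other arm by at least $c$ in $\tilde z$. Take $\eta=c'/a_t^2$ with $c'$ small. For $s\le t$, the function $\tilde z_{k,s}$ differs from $\tilde z_{k,s}(\theta_k)$ by at most $2Ca_t\sqrt\eta<c$ on $\{\KL(\theta_k,\cdot)\le\eta\}$. So at most $t_1$ rounds in $[t]$ are $\eta$-close for $\tilde z$. By (\ref{eq:crudeMean}), the expected number of failures for $\tilde z$ is
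\[
O(a_t^{10}+a_t^2\ln t)=O(a_t^2\ln t).
\]
The two oracle quantities have the same optimal arms outside at most $t_1+\tau(\bar y)$ rounds. The same bound therefore holds for the true failures, and it implies consistency.
\end{proof}

\begin{remark}
No policy is order-optimal on an instance of Part 2. Given a consistent policy, Fatou's lemma gives $\E N(t)/\ln t\to\infty$. Part 3 with $g(t)=(\E N(t)/\ln t)^{1/2}$ then yields a consistent policy of strictly smaller order. The ``unfavorable'' test problem of \citet{kikkawa2024b}, with means $1,0,-1$ and unit variances, is such an instance. Any claim that MaxSearch or PIUCB is consistent and makes $O(\ln t)$ failures must exclude it.
\end{remark}

\subsection{Relation to the previous lower bound}

The lower bound of \citet{kikkawa2024b} asserts $N(t)=\varOmega(\ln t)$ whenever the optimal arm is unique and a non-optimal arm can be made optimal by an absolutely continuous change of its parameter. It has no counterpart of the term $B_k$, and it fails without further hypotheses. Take two unit-variance Gaussian arms with distinct means and $z_{k,t}(\mu)=(-1)^t\mu$. Their conditions hold, because their modified parameter may depend on which arm is optimal. However, $B_k(s)\ge(s-1)/2$ for both arms, so the deficits are bounded. LCUCB is consistent and makes $O((\ln t)^{4/5})$ failures. Proposition \ref{prop:lower} supplies the correct lower bound.

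The deficit in Theorem \ref{thm:main} is evaluated on the trajectory of the policy under study. It is the same for all policies if the targets do not depend on pulls or rewards. It is also the same to first order in Part 1 of Corollary \ref{cor:max}. In these cases LCUCB is optimal in direct comparison with every consistent policy.

For general history-dependent targets, no policy can have this stronger property. Take two unit-variance Gaussian arms with the mean as the target. In odd rounds $t\ge3$, let only the arm pulled in round 1 be awake. The deficits are bounded if that arm is the worse one, and their sum is $(2/\varDelta^2+o(1))\ln t$ otherwise. Any consistent policy starts with some arm $j$ with probability at least $1/2$. If $j$ is the better arm, this policy has $\E N(t)=\varOmega(\ln t)$. LCUCB with its first tie broken against $j$ has $\E N(t)=o(\ln t)$ on the same instance. A general optimality statement must therefore refer to the realized sequence of targets.

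\section{Summary}

We have determined the number of failures up to $o(\ln t)$ for targets that vary with time and history, provided that near-ties are rare. The answer is the largest amount by which the demand for samples of an arm has exceeded its free supply. LCUCB attains it by setting the confidence level of each candidate parameter from the number of decisions that its exclusion has changed. A common level $1-O(1/t)$ can lose even the optimal order. For the Gaussian max bandit problem, the theory gives the optimal constant when the largest variance is unique, and it shows that an optimal order need not exist otherwise.

Several questions remain. The additive error leaves the exact order undetermined when the deficit is $o(\ln t)$. Our bounds remain valid when near-ties are frequent, but they need not match. We have not treated oracle quantities that couple the parameters of several arms. Finally, the results are statistical, and we have not studied how to maintain the clocks efficiently in models of high dimension.

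\end{document}
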